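# Order-acceptability with few comparisons and the corners problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-acceptability, introduced by De Schreye and Serebrenik, proves termination of logic programs with general orderings. In practice it describes intermediate body atoms by comparing their arguments. We determine, for a family of programs, how far such comparisons can replace arithmetic. The programs repeatedly split a number into $k\ge2$ parts, add the parts, and reduce the result $n$ by at least $h(n)$, where $h$ is positive and nondecreasing. If each comparison involves at most $k$ arguments, a proof exists exactly when $N=\sup_n\lceil n/h(n)\rceil$ is finite. For $N\ge2$, the least number of distinct comparisons is then $\Theta_k(\log\chi_k(N))$. Here $\chi_k(N)$ is the number of colours needed to avoid monochromatic corners in the $k$-dimensional grid of side $N$.

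The lower bound holds for all orderings. In a language with the list constructor, the upper bound is attained by one monotonic ordering with the subterm property, and by relations closed under the program clauses. For $k=2$ and reduction by a fraction $1/N$, this gives $O(\sqrt{\log N})$ comparisons. Two-variable linear inequalities and congruences need $\Theta(N)$ tests on the same programs, and give no proof whose relations are closed under the clauses.

## 1 Introduction

A termination proof for a logic program has to say what happens to the data between two recursive calls. There are two traditions for doing so. One measures terms by norms and states arithmetical relations between the resulting numbers. The other, developed by De Schreye and Serebrenik [5], compares terms in a general ordering.

The authors of [5] observe that each tradition has something the other lacks: there are many more orderings than linear norms, but numbers can be added. They support this by examples, which leave open what a well-chosen ordering might achieve. An ordering is an infinite object, and it can store a great deal of arithmetic.

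The relevant parameter is the number of arguments that one comparison involves. In the worked proofs of [5] this number is two. With three, addition is available, since one can compare $[U|V]$ with $W$ under a suitable norm. We therefore ask:

- when can a termination argument that uses addition be carried out with comparisons too narrow to state the addition, and
- how many comparisons does this take?

**Example 1.** Let $\mathit{sum}_1$ and $\mathit{sum}_2$ be two copies of addition on numerals. For $N\ge2$, let $\mathit{shrink}(w,y)$ hold when $w\ge1$ and $y\le(1-1/N)w$. Call the following program $P_N$.

$$\begin{aligned}
&p(W)\leftarrow \mathit{sum}_2(U,V,W),\ q(U,V).\\
&q(U,V)\leftarrow \mathit{sum}_1(U,V,W),\ r(W).\\
&r(W)\leftarrow \mathit{shrink}(W,Y),\ p(Y).
\end{aligned}$$

The equation $U+V=W$ gives an immediate termination proof for the queries $p(n)$. We obtain the following values for the least number of tests in the interargument relations of a proof.

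| Tests allowed | Valid relations | Relations closed under the clauses |
|---|---|---|
| Linear constraints on three arguments | $O(1)$ | $O(1)$ |
| Linear inequalities and congruences on two arguments | $\Theta(N)$ | no proof |
| Arbitrary comparisons on two arguments | $\Theta(\log\chi_2(N))$ | $\Theta(\log\chi_2(N))$ |

The quantity $\log\chi_2(N)$ is known to lie between $\Omega((\log N)^{1/600})$ and $O(\sqrt{\log N})$. □

Thus general orderings can be doubly exponentially more concise than two-variable linear constraints. They nevertheless have a sharp limit. If $\mathit{shrink}$ is only required to remove $1+\lfloor w/\log(w+2)\rfloor$, no finite number of two-argument comparisons suffices, whatever the orderings.

The link between sums and corners is due to Chandra, Furst and Lipton [3], who used it in communication complexity. To apply it to termination, we show that an error in an addition produces a cycle of required decreases. We also build a single approximation to addition that works for numbers of every size and is preserved by the program clauses.

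After the preliminaries, Section 3 defines the width and size of a proof. Section 4 states the main theorem and proves the lower bound, and Section 5 constructs matching proofs. Section 6 treats arithmetical tests and an example from [5].

## 2 Preliminaries

### 2.1 Logic programs

We use the terminology of [5]. Programs are definite and run with the left-to-right selection rule. For a set $S$ of atomic queries, $\mathit{Call}(P,S)$ is the set of atoms selected in their derivations. A quasi-ordering $\succeq$, with strict part $\succ$, is *rigid* on a set of atoms if each of these atoms is equivalent to all its instances.

An *interargument relation* $R_p$ is a set of atoms with predicate $p$. It is *valid* if it contains every such atom that is a logical consequence of $P$.

**Definition 1.** A *certificate* for $P$ and $S$ consists of a valid relation $R_p$ for every predicate $p$, and a well-founded quasi-ordering $\succeq$ on atoms that is rigid on $\mathit{Call}(P,S)$. We require $H\theta\succ B_i\theta$ whenever

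- $H\leftarrow B_1,\dots,B_n$ is a clause of $P$,
- the predicates of $H$ and $B_i$ are mutually recursive, and
- $B_1\theta,\dots,B_{i-1}\theta$ belong to their interargument relations.

The certificate is *inductive* if the union of the relations is closed under all instances of the clauses.

A certificate is a witness of rigid order-acceptability. Inductiveness is the condition $T_P(M)\subseteq M$ by which validity is verified in [5].

**Theorem 1** ([5], Theorems 1 and 2). *If $P$ and $S$ have a certificate, then every query in $S$ has a finite LD-tree.*

We identify $n\in\mathbb N$ with the numeral $s^n(0)$. For any term $t$, let $\|t\|$ be the number of leading occurrences of $s$. When we use a relation on numbers as an interargument relation, it is applied to the values $\|t_i\|$ of the arguments.

### 2.2 Corners

Logarithms are to base 2, and $[N]=\{0,\dots,N-1\}$. We write $|\mathbf x|$ for the sum of the coordinates of $\mathbf x$, and $\mathbf e_i$ for the $i$th unit vector.

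A *corner* in $\mathbb Z^k$ is a set
$$\{\mathbf x,\ \mathbf x+e\mathbf e_1,\ \dots,\ \mathbf x+e\mathbf e_k\}$$
with *step* $e\ne0$. Let $\chi_k(N)$ be the least number of colours in a colouring of $[N]^k$ without a monochromatic corner. This function is nondecreasing in $N$, and is at least 2 for $N\ge2$. Colouring blocks with disjoint palettes gives, for integers $a\ge1$,
$$\chi_k(aN)\le a^k\chi_k(N).\tag{1}$$

We use three known results.

- For every $k$, $\chi_k(N)\to\infty$ as $N\to\infty$. This is a case of Gallai's theorem [6].
- $\log\chi_2(N)=O(\sqrt{\log N})$, by Behrend's construction [1, 3].
- There is $c>0$ such that, for every finite abelian group $G$, a corner-free subset of $G^2$ has at most $|G|^2\exp(-c(\log|G|)^{1/600})$ elements [7, Theorem 1.1]. Taking $G=\mathbb Z/4N\mathbb Z$ and a largest colour class gives $\log\chi_2(N)=\Omega((\log N)^{1/600})$.

## 3 Order-acceptability with narrow comparisons

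In [11, Definition 17] and [9, Definition 4], an interargument relation is a Boolean combination of comparisons between terms built from the arguments. To cover every choice of ordering, we retain only which arguments a comparison involves.

**Definition 2.** A *test of width $k$* for a predicate $p$ is any property of atoms $p(t_1,\dots,t_n)$ that depends on at most $k$ fixed argument positions. A certificate has *width $k$* and *size $c$* if its interargument relations are Boolean combinations of tests of width $k$, with $c$ distinct tests in total.

The definition restricts neither the Boolean formulas nor the ordering on atoms, and tests need not be computable. Our lower bounds therefore hold even if every comparison uses a different ordering. Conversely, one well-behaved ordering can express any finite collection of tests.

**Proposition 1.** *Consider a finite language containing $0$, $s$ and the list constructor. Let $Q_1,\dots,Q_c$ be relations of positive arity on its ground terms. There is a total, well-founded, monotonic ordering $>$ on ground terms, with the subterm property, such that*
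$$Q_i(t_1,\dots,t_k)\iff [u\,|\,i]>[i\,|\,u],\qquad\text{where } u=[t_1,\dots,t_k\,|\,0].$$

*Proof.* We define $>$ by induction on term size. Compare sizes first, then principal functors in a fixed order, and then argument tuples lexicographically. For the list constructor, sort the two arguments in decreasing order before comparing tuples.

The only ties between distinct terms are pairs $[a|b]$, $[b|a]$, and each can be broken freely. Since $u$ is not a numeral, the unordered pair $\{u,i\}$ determines $i$ and $t_1,\dots,t_k$. We break that tie as $Q_i$ prescribes.

There are finitely many terms of each size, so $>$ is well-founded. The subterm property follows from the comparison of sizes. Replacing an argument by a smaller one either lowers the size, or preserves it and lowers the argument tuple, sorted or not. Hence $>$ is monotonic. □

Non-ground terms are compared after replacing their variables by $0$. This does not change $\|\cdot\|$, so all tests constructed below are comparisons in a single ordering. Its disjoint union with the ordering on atoms is a proper extension in the sense of [5].

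## 4 The results for general orderings

Let $k\ge2$, and let $h:\mathbb N\to\mathbb N\setminus\{0\}$ be nondecreasing. The program $P_{k,h}$ has the clauses

$$\begin{aligned}
&p(W)\leftarrow \mathit{sum}_2(X_1,\dots,X_k,W),\ q(X_1,\dots,X_k).\\
&q(X_1,\dots,X_k)\leftarrow \mathit{sum}_1(X_1,\dots,X_k,W),\ r(W).\\
&r(W)\leftarrow \mathit{shrink}(W,Y),\ p(Y).
\end{aligned}$$

and, for $a=1,2$ and $2\le i\le k$,

$$\begin{aligned}
&\mathit{sum}_a(0,\dots,0,0).\\
&\mathit{sum}_a(s(X_1),X_2,\dots,X_k,s(W))\leftarrow \mathit{sum}_a(X_1,X_2,\dots,X_k,W).\\
&\mathit{sum}_a(0,X_2,\dots,s(X_i),\dots,X_k,s(W))\leftarrow \mathit{sum}_a(0,X_2,\dots,X_k,W).
\end{aligned}$$

The consequences for $\mathit{sum}_a$ are exactly the atoms $\mathit{sum}_a(\mathbf x,|\mathbf x|)$ with $\mathbf x\in\mathbb N^k$. The predicate $\mathit{shrink}$ is a built-in, given by the ground facts $\mathit{shrink}(w,y)$ with $y+h(w)\le w$. The queries are the atoms $p(n)$ for $n\in\mathbb N$.

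The program $P_N$ of Example 1 is $P_{2,h_N}$, where $h_N(n)=\max(1,\lceil n/N\rceil)$. For $h_N$ no built-in is needed, since $\mathit{shrink}$ has the finite definition

$$\begin{aligned}
&\mathit{shrink}(i,j). &&(0\le j<i\le N)\\
&\mathit{shrink}(s^N(W),s^j(Y))\leftarrow \mathit{shrink}(W,Y). &&(0\le j<N)
\end{aligned}$$

Our proofs apply to either definition. Every clause has at most one intermediate body atom, so the two techniques of [5] for clauses with several intermediate atoms add nothing here.

**Theorem 2.** *Let $k\ge2$, let $h$ be positive and nondecreasing, and put $N=\sup_n\lceil n/h(n)\rceil$.*

1. *$P_{k,h}$ has an inductive certificate of width $k+1$ and size 3.*
2. *If $N=\infty$, it has no certificate of width $k$.*
3. *If $2\le N<\infty$, the least size of a certificate of width $k$ is $\Theta(\log\chi_k(N))$, with constants depending only on $k$. The same holds for inductive certificates.*

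We prove the lower bounds first. They rest on the fact that $R_{\mathit{sum}_1}$ must not give back what $\mathit{shrink}$ removes.

**Lemma 1.** *In a certificate for $P_{k,h}$, the relation $R_{\mathit{sum}_1}$ contains no tuple of numerals $(\mathbf x,w)$ with $|\mathbf x|+h(w)\le w$.*

*Proof.* For such a tuple, $\mathit{sum}_2(\mathbf x,|\mathbf x|)$ and $\mathit{shrink}(w,|\mathbf x|)$ are consequences of the program. The first three clauses would therefore require
$$p(|\mathbf x|)\succ q(\mathbf x)\succ r(w)\succ p(|\mathbf x|).\qquad\square$$

The next lemma is the argument of [3], applied to a stretched grid.

**Lemma 2.** *Let $R\subseteq\mathbb N^{k+1}$ be a Boolean combination of $c$ tests of width $k$ that contains every tuple $(\mathbf x,|\mathbf x|)$. If $4^c<\chi_k(M)$, then for every integer $\delta\ge1$ there is $(\mathbf x,w)\in R$ with*
$$|\mathbf x|+\delta\le w\le k(M-1)\delta.$$

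*Proof.* Let $\gamma(\mathbf y)$, for $\mathbf y\in[M]^k$, be the vector of values of the tests at $(\delta\mathbf y,\delta|\mathbf y|)$. Colour $\mathbf y$ by the pair consisting of $\gamma(\mathbf y)$ and $\gamma((M-1,\dots,M-1)-\mathbf y)$. At most $4^c$ colours are used, so some corner is monochromatic. Reflection changes the sign of the step. Hence $\gamma$ is constant on a corner with some base $\mathbf y$ and step $e>0$.

Put $\mathbf x=\delta\mathbf y$ and $w=\delta(|\mathbf y|+e)$. Each test omits one of the $k+1$ arguments. If it omits the last, it cannot distinguish $(\mathbf x,w)$ from $(\mathbf x,|\mathbf x|)$. If it omits the $i$th, with $i\le k$, it cannot distinguish $(\mathbf x,w)$ from $(\mathbf x+\delta e\mathbf e_i,w)$.

All these reference tuples have the test values $\gamma(\mathbf y)$. So $(\mathbf x,w)$ has the same test values as $(\mathbf x,|\mathbf x|)$, and belongs to $R$. The inequalities follow from $e\ge1$ and $\mathbf y+e\mathbf e_1\in[M]^k$. □

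*Proof of the lower bounds in Theorem 2.* Take a certificate of width $k$ and size $c$. For $n\ge1$ put
$$\delta=h(n),\qquad N_n=\lceil n/\delta\rceil,\qquad M=\lceil N_n/k\rceil.$$
Then $k(M-1)\delta\le(N_n-1)\delta<n$.

Suppose that $4^c<\chi_k(M)$. Lemma 2 gives $(\mathbf x,w)\in R_{\mathit{sum}_1}$ with $|\mathbf x|+\delta\le w<n$. Since $h(w)\le h(n)=\delta$, this contradicts Lemma 1. Using (1), we conclude that
$$4^c\ge\chi_k(M)\ge k^{-k}\chi_k(N_n)\qquad\text{for all } n\ge1.$$

If $N=\infty$, the right-hand side is unbounded, which proves part 2. Otherwise the supremum is attained, and
$$c\ge\tfrac12\log\chi_k(N)-\tfrac k2\log k.$$
For $N\ge2$ we also have $c\ge1$. Indeed, some $w$ satisfies $h(w)\le w$, and without tests $R_{\mathit{sum}_1}$ would contain $(\mathbf 0,w)$, against Lemma 1. The two estimates give the lower bound in part 3. □

## 5 A method for constructing small certificates

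We first show that approximate addition is enough. Call $A\subseteq\mathbb N^{k+1}$ *$\rho$-accurate* if it contains every tuple $(\mathbf x,|\mathbf x|)$, and each $(\mathbf x,w)\in A$ satisfies $w\le\rho|\mathbf x|$ and $|\mathbf x|\le\rho w$.

**Lemma 3.** *Let $h$ and $N$ be as in Theorem 2. Let $A$ be $\rho$-accurate, where either $\rho=1$, or $N<\infty$ and $\rho=1+1/(3N)$. Take $R_{\mathit{sum}_1}=R_{\mathit{sum}_2}=A$, define $R_{\mathit{shrink}}$ by the single test $y+h(w)\le w$, and let $R_p,R_q,R_r$ contain all atoms. These relations belong to a certificate for $P_{k,h}$. It is inductive if $A$ is closed under the clauses for $\mathit{sum}_a$.*

*Proof.* The relations are valid. Assign pairs to atoms as follows, reading each argument through $\|\cdot\|$:

$$\begin{aligned}
&p(w)\mapsto(\rho^2w,\,2), && q(\mathbf x)\mapsto(\rho|\mathbf x|,\,1), && r(w)\mapsto(w,\,0),\\
&\mathit{sum}_1(\mathbf x,w)\mapsto(|\mathbf x|,\,0), && \mathit{sum}_2(\mathbf x,w)\mapsto(w,\,0), && \mathit{shrink}(w,y)\mapsto(w,\,0).
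\end{aligned}$$

Order atoms lexicographically by these pairs. The first components are nonnegative rationals with a common denominator, so the ordering is well-founded. It is rigid, because the positions it reads hold numerals in every call.

The recursive clauses for $\mathit{sum}_a$ and $\mathit{shrink}$ decrease the first component. In the clauses for $p$ and $q$, accuracy prevents the first component from increasing, and the second decreases.

In the clause for $r$ we have $y+h(w)\le w$, and need $\rho^2y<w$. This is clear if $\rho=1$. Otherwise $w\ge1$ and $h(w)\ge w/N$, so
$$\rho^2y\le(1+1/N)(1-1/N)\,w<w.$$

Finally, $R_{\mathit{shrink}}$ contains the facts for $\mathit{shrink}$. It is also closed under the recursive clauses of the finite definition, since $h_N(w+N)=h_N(w)+1$ for $w\ge1$. □

Taking $\rho=1$ and the test $|\mathbf x|=w$ proves part 1 of Theorem 2.

For part 3 we need an approximation whose errors do not accumulate as the clauses are applied. We compare two quantities that the main recursive clause leaves unchanged, using a unit of measurement that can only become coarser.

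Let $\lambda(n)$ be the least $j\ge0$ with $n<2^j$. For $(\mathbf x,w)\in\mathbb N^{k+1}$ write
$$u=x_1,\qquad v=x_2+\dots+x_k,\qquad z=w-u.$$
For an integer $K\ge2$, let $A_K$ consist of the tuples satisfying the following conditions.

- **(a)** $u\le w$, and $u=0$ implies $v=w$.
- **(b)** $\lambda(\max(u,v))=\lambda(\max(u,z))$. We call this common value $j$.
- **(c)** $v'=z'$, where $n'$ stands for $\lfloor Kn/2^j\rfloor$.

**Lemma 4.** *$A_K$ is $(1+2/K)$-accurate and closed under the clauses for $\mathit{sum}_a$.*

*Proof.* If $w=|\mathbf x|$, then $z=v$ and all three conditions hold.

Now let $(\mathbf x,w)\in A_K$. If $j=0$, all coordinates are zero. Otherwise $2^{j-1}\le\max(u,v)\le|\mathbf x|$ and $2^{j-1}\le\max(u,z)\le w$. By (c),
$$\bigl|\,w-|\mathbf x|\,\bigr|=|z-v|<2^j/K\le\tfrac2K\min(|\mathbf x|,w).$$
This proves accuracy.

The fact for $\mathit{sum}_a$ is an exact sum. In the clauses that increase $X_i$ with $i\ge2$, the body has $u=0$. By (a) it is an exact sum, and hence so is the head.

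The remaining clause increases $u$ and $w$ by one, leaving $v$ and $z$ unchanged. Condition (a) is preserved. Both sides of (b) become $\max(j,\lambda(u+1))$, which is $j$ or $j+1$. Condition (c) is preserved because $\lfloor y\rfloor$ determines $\lfloor y/2\rfloor$. □

As written, conditions (b) and (c) involve all $k+1$ arguments. They can nevertheless be decided by narrower tests.

**Lemma 5.** *$A_K$ is a Boolean combination of $O(k^2\log\chi_k(K))$ tests of width $k$.*

*Proof.* Condition (a) uses three tests. The test $v=w$ omits $x_1$, and the other two involve at most two arguments.

Assume (a), and put
$$\alpha=\lambda(\max(u,v))-\max_i\lambda(x_i),\qquad \beta=\lambda(w)-\lambda(\max(u,z)).$$
Then $\alpha\in\{0,\dots,k\}$ depends only on $\mathbf x$, and $\beta\in\{0,1\}$ depends only on $x_1,w$. So $O(k)$ tests determine both. Condition (b) says that
$$\max_i\lambda(x_i)=\lambda(w)-\alpha-\beta.$$
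Given $\alpha$ and $\beta$, this is decided by the $O(k^2)$ tests $\lambda(x_i)\le\lambda(w)-t$, for $1\le i\le k$ and $0\le t\le k+2$.

Assume (b) as well. Then $j$ can be computed from $\mathbf x$, from $x_1$ and $w$, or from $w$ and $\beta$. Consider the carries
$$b=w'-u'-z'\in\{0,1\},\qquad g=v'-(x_2'+\dots+x_k')\in\{0,\dots,k-2\}.$$
The first depends only on $x_1,w$, and the second only on $\mathbf x$. So $O(k)$ further tests determine them. Put $\mathbf x'=(x_1',\dots,x_k')$, which lies in $[K]^k$, and
$$e=z'-v'=w'-b-g-|\mathbf x'|.$$
It remains to decide whether $e=0$.

Following [3], fix a colouring of $[K]^k$ with $\chi_k(K)$ colours and no monochromatic corner. Give all points outside the grid one extra colour. Then $e=0$ if and only if
$$\mathbf x',\quad \mathbf x'+e\mathbf e_1,\quad\dots,\quad\mathbf x'+e\mathbf e_k$$
all have the same colour.

The first point depends only on $\mathbf x$. The $i$th coordinate of $\mathbf x'+e\mathbf e_i$ is
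$$w'-b-g-\sum_{l\ne i}x_l'.$$
Thus, for each fixed value of $(\beta,b,g)$, this point is a function of the arguments other than $x_i$. Take as tests the binary digits of the colours of the $k+1$ points, separately for each of the $O(k)$ values of $(\beta,b,g)$. Together with the earlier tests, they decide (c). □

*Proof of the upper bound in Theorem 2.* Take $K=6N$. Lemmas 3–5 give an inductive certificate of width $k$ and size $O(k^2\log\chi_k(6N))$. By (1) and $\chi_k(N)\ge2$, this is $O_k(\log\chi_k(N))$. □

If only validity is required, a weaker upper bound holds well beyond this family.

**Proposition 2.** *Let $\alpha=\sum_i\alpha_i$ and $\beta=\sum_j\beta_j$ be nonempty sums with $n$ summands in total, each a nonnegative function of one argument. For $0<\varepsilon<1$, some Boolean combination of $O(n^2\log(n/\varepsilon))$ tests of width 2 is implied by $\alpha\le\beta$ and implies $\alpha\le(1+\varepsilon)\beta$.*

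*Proof.* With $O(n^2)$ tests, find a largest summand $m$ of $\beta$ and determine which summands vanish. If $m=0$, require $\alpha=0$. Otherwise put $K=\lceil n/\varepsilon\rceil$. Require $\alpha_i\le nm$ for all $i$, and
$$\sum_i\lfloor K\alpha_i/m\rfloor\le\sum_j\lceil K\beta_j/m\rceil.$$
These conditions follow from $\alpha\le\beta$, and imply $\alpha\le\beta+nm/K\le(1+\varepsilon)\beta$. For each choice of the largest summand, every rounded number depends on two arguments and is at most $Kn$. Its binary digits serve as tests. □

So a linear termination proof that survives relaxing its interargument inequalities by a factor $1+\varepsilon$ can be carried out at width 2. By Theorem 2 and [7], the factor $\log(1/\varepsilon)$ cannot in general be replaced by $(\log(1/\varepsilon))^{o(1)}$.

## 6 Further examples

The tests of Lemma 5 are not those of a conventional analyser. We now show that conventional tests cannot match them. Call a test *linear* if, on numerals, it is a linear inequality or linear congruence with integer coefficients. Define *polynomial* tests in the same way.

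**Theorem 3.** *Let $N\ge2$, and consider certificates of width 2 for $P_N$.*

1. *With linear tests, the least size is at least $N-1$ and is $O(N)$.*
2. *With polynomial tests, there is no inductive certificate.*

*Proof.* Write $R$ for $R_{\mathit{sum}_1}$ restricted to numerals.

(1) Suppose that $R$ uses $c\le N-2$ linear tests. Disregard inequalities that are constant. Evaluate the homogeneous part of each remaining inequality at $(t,1-t,1)$. Since it involves at most two arguments, the result is a nonzero affine function of $t$.

Some open subinterval of $(0,1)$ of length at least $1/(c+1)>1/N$ contains no zero of these functions. Choose rationals $t_1<t_2$ in it with $t_2-t_1=1/N$.

Each pair of coordinates of $(t_1,1-t_2,1)$ is a positive multiple of the same pair of $(t,1-t,1)$, for some $t\in[t_1,t_2]$. The three values of $t$ are $t_1$, $t_2$ and $t_1/(t_1+1-t_2)$. Hence every homogeneous part has the same nonzero sign at $(t_1,1-t_2,1)$ as at $(t_1,1-t_1,1)$.

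Multiply both points by an integer $n$ that makes all their coordinates multiples of all the moduli. For large such $n$, the two points pass the same tests. The second is an exact sum, so the first belongs to $R$. It satisfies $u+v+h_N(w)=w$, contradicting Lemma 1.

For the upper bound, put $K=6N$. Require $u,v\le w$ and, if $w\ge1$,
$$\lfloor Ku/w\rfloor+\lfloor Kv/w\rfloor\in\{K-1,K\}.$$
This relation is $(1+2/K)$-accurate. The two floors are determined by the inequalities $Ku\ge iw$ and $Kv\ge iw$ for $1\le i\le K$. The relation $R_{\mathit{shrink}}$ is given by $w\ge1$ and $Ny\le(N-1)w$. Lemma 3 now applies.

(2) For fixed $u$, a polynomial inequality in $u$ and one other argument has a constant truth value once that argument is large. Among the common multiples of the moduli, choose $u_0<u_1$ for which all these eventual values agree. There is then a bound $B$ such that
$$(u_0,v,w)\in R\iff(u_1,v,w)\in R\qquad\text{for all } v,w\ge B.$$

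Put $d=u_1-u_0$. If $(u_0,B,w)\in R$ and $w\ge B$, inductiveness gives $(u_1,B,w+d)\in R$, and hence $(u_0,B,w+d)\in R$. Starting from $w=u_0+B$, we obtain $(u_0,B,w)\in R$ for arbitrarily large $w$. Since $w-h_N(w)\to\infty$, this contradicts Lemma 1. □

For some programs, linear tests fail even when validity is all that is asked. Consider the following five clauses, where $a=1,2$, with queries $\mathit{walk}(m,n)$ on numerals.

$$\begin{aligned}
&\mathit{walk}(A,B)\leftarrow \mathit{mid}_1(A,B,C),\ \mathit{mid}_2(B,D,C),\ \mathit{walk}(B,D).\\
&\mathit{mid}_a(A,s(A),s(s(A))).\\
&\mathit{mid}_a(A,s(B),s(s(C)))\leftarrow \mathit{mid}_a(A,B,C).
\end{aligned}$$

On numerals, $\mathit{mid}_a(x,y,z)$ is the linear relation $y-x=z-y\ge1$.

**Theorem 4.** *This program has a certificate of width 2. It has no certificate of width 2 whose tests, on numerals, are definable in Presburger arithmetic.*

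*Proof.* For $d\ge1$ put $F(d)=\lfloor4\log d\rfloor$. For both $\mathit{mid}$ predicates, take the relation
$$x<y<z\quad\text{and}\quad F(y-x)\equiv F(z-y)\equiv F(z-x)-4\pmod 8.$$
It is a Boolean combination of tests of width 2, and it is valid because $F(2d)=F(d)+4$.

For a tuple in this relation, let $d=\max(y-x,z-y)$. Since $d<z-x\le2d$, the difference $F(z-x)-F(d)$ lies between 0 and 4. It must therefore equal 4, which gives
$$d<2^{-3/4}(z-x)<\tfrac35(z-x).$$
In the clause for $\mathit{walk}$, reading arguments through $\|\cdot\|$, we obtain
$$0<D-B<\tfrac35(C-B)<\tfrac35\cdot\tfrac32(B-A)<B-A.$$
Measure $\mathit{walk}(A,B)$ by $\max(0,\|B\|-\|A\|)$, $\mathit{mid}_1$ by its second argument and $\mathit{mid}_2$ by its third. These positions hold numerals in all calls, so we have a certificate.

For the second claim, quantifier elimination lets us assume that the tests are linear. Let $M$ be a multiple of all the moduli that exceeds all constant terms in absolute value. For large $n$, the tuples
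$$(n,\,n+M,\,n+2M)\quad\text{and}\quad(n,\,n+M,\,n+3M)$$
pass the same tests. This is clear for congruences. An inequality whose coefficients have a nonzero sum is decided by the sign of that sum. Any other nonconstant inequality is decided by which of its two arguments is larger.

The first tuple is a consequence for $\mathit{mid}_1$, so the second belongs to $R_{\mathit{mid}_1}$. Also $\mathit{mid}_2(n+M,n+2M,n+3M)$ is a consequence. Hence
$$\mathit{walk}(n,n+M)\succ \mathit{walk}(n+M,n+2M)$$
for all large $n$, contradicting well-foundedness. □

Finally, we return to the last example of [5].

**Example 2.** Its recursive clause is
$$\mathit{perm}(L,[H|T])\leftarrow \mathit{ap}_2(V,[H|U],L),\ \mathit{ap}_1(V,U,W),\ \mathit{perm}(W,T),$$
where $\mathit{ap}_1$ and $\mathit{ap}_2$ both define list concatenation. The queries have a ground list as first argument and a variable as second. The authors remark that reasoning on either intermediate predicate alone does not yield the decrease, and they treat the two as one conjunction. Lemma 2 confirms that separate relations of width 2 cannot work, for any ordering.

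Suppose a certificate of width 2 exists. Let $l_n$ be the list of $n$ copies of a fixed constant. By rigidity, all atoms $\mathit{perm}(l_n,t)$ are equivalent to $A_n=\mathit{perm}(l_n,X)$. Validity gives $A_{n+1}\succ A_n$. Lemma 2, with $k=2$, $\delta=1$ and $M$ large, puts some $\mathit{ap}_1(l_u,l_v,l_w)$ with $w\ge u+v+1$ into $R_{\mathit{ap}_1}$. Then $A_{u+v+1}\succ A_w\succeq A_{u+v+1}$, a contradiction. □

## 7 Conclusion

For the programs $P_{k,h}$, comparisons that each miss an argument of the sum can replace addition exactly when every round removes a fixed fraction of the data. The number of comparisons needed is, up to constant factors, the logarithm of a corner-free chromatic number. Any asymptotic improvement in the bounds on one of these quantities is therefore an improvement for the other.

The closest work on termination is [5, 11] and its continuation in Polytool [9], which instantiates order-acceptability with polynomial interpretations. Constraints on two variables at a time have been studied in termination analysis [2, 4, 8] and as abstract domains [10, 12]. Those works fix a constraint language. We know of no earlier bounds on the size of interargument relations that range over all orderings.

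The colouring arguments in Lemma 2 and in the last step of Lemma 5 are those of Chandra, Furst and Lipton [3], and all estimates of $\chi_k$ are quoted from the literature. Colouring numbers by their logarithms, as in Theorem 4, is a familiar device from the theory of partition regularity. Our contributions are the threshold and size bounds for termination proofs, the inductive approximation $A_K$, and the separations from arithmetical tests.

The results have three limitations. Size counts distinct comparisons, and does not include the length of the Boolean formula or the description of the ordering. The orderings in the upper bounds are built for the purpose, and we give no procedure for discovering them. Finally, the lower bounds concern the programs as written. Unfolding the three main clauses of $P_{k,h}$ into one and grouping the two sums removes the difficulty.
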